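\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pblp}{\mathrm{PBLP}}
\newcommand{\tolp}{\mathrm{TOLP}}
\newcommand{\ws}{\mathrm{WS}}
\newcommand{\en}{\mathrm{EN}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Parametric Biobjective Linear Programming by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study biobjective linear programs in which a parametric term is added to
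one objective or to both. Yuden, Nemesch, and Ruzika showed that such a
program corresponds to a single triobjective linear program: the two have the
same weighted sum optima, up to boundary weights, and the same minimal
solution sets. We give a shorter proof that treats both cases at once. Each
biobjective program is the image of the triobjective one under a $2\times3$
matrix. The statement on weighted sums is then one matrix identity. The
statement on solution sets follows by lifting and projecting vertices, with no
weight set decomposition. The same viewpoint gives the breakpoints from two
linear programs per solution, without a duality argument.
\end{abstract}

\section{Introduction}

Parametric optimization asks how optimal solutions move when the data depend
on a parameter. For linear programs with a parametric objective, this question
goes back to Gass and Saaty~\cite{GS}. We refer to Nemesch et
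al.~\cite{Survey} for a survey, which also explains the classical link between
a parametric single-objective problem and the extreme nondominated images of a
multi-objective problem.

In multi-objective linear programming, these images can be studied from two
sides. In the objective space, they are the vertices of the upper image, as in
the work of Benson~\cite{Benson}. In the space of weights, they index the
cells of the weight set decomposition, whose structure is described by
Przybylski et al.~\cite{PGE}. Bachtler~\cite{Bachtler} collects proofs of the
basic facts on both sides. Dempe et al.~\cite{DEF} investigate how combining
objectives linearly affects efficiency, and Halffmann et al.~\cite{HDPR}
explore the weight set of a triobjective problem along lines by solving
biobjective problems.

Yuden, Nemesch, and Ruzika~\cite{YNR} combine the two fields. They relate the
parametric objectives $(c_1x+\lambda d_1x,\ c_2x)$ and
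$(c_1x+\lambda d_1x,\ c_2x+\lambda d_1x)$ to the three fixed objectives
$(c_1x,c_2x,d_1x)$. Their main theorem matches the optimal solutions of the
weighted sum scalarizations \cite[Theorems~12 and~17]{YNR}. It is proved for
each case separately, by a substitution of weights and an argument by
contradiction in each direction. They then show that the minimal solution sets
coincide \cite[Proposition~22]{YNR}. For this, they embed the biobjective
weight sets as line segments in the triobjective weight set, determine the
region swept by these segments, and intersect them with the cells of the
weight set decomposition. We know of no other proof of these results.

We prove both statements from one matrix $M_\lambda$. For the weighted sums
(Theorem~\ref{thm:ws}), the substitution is that of~\cite{YNR}, and the saving
is modest: written with $M_\lambda$, it shows that the two objective functions
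are equal, so that neither cases nor contradictions are needed. For the
solution sets (Theorem~\ref{thm:sol}), the argument is different. The matrix
$M_\lambda$ maps one upper image onto the other, and each direction takes one
paragraph. The weight set decomposition and the geometry of the line segments
drop out, and only three textbook facts on polyhedra are used. The proof also
identifies a hypothesis that is implicit in~\cite{YNR} and cannot be omitted.

Section~\ref{sec:prelim} fixes the notation and recalls the upper image.
Section~\ref{sec:main} contains the two theorems and their proofs.
Section~\ref{sec:alg}, on which these proofs do not depend, applies the
projection to the computation of breakpoints.

\section{Preliminaries}\label{sec:prelim}

For $y,y'\in\R^k$, we write $y\leqq y'$ if $y_i\le y'_i$ for all $i$, and
$y\le y'$ if in addition $y\ne y'$. We write $y<y'$ if $y_i<y'_i$ for all $i$.
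The non-negative orthant is $\R^k_\geqq$, and $e_i$ is the $i$-th unit vector.

\subsection{Multi-objective optimization}

A multi-objective linear program (MOLP) minimizes $Cx$ over a polyhedron
$X\subseteq\R^n$, where $C\in\R^{k\times n}$. Its image set is
$Y\coloneqq CX$. For a weight $w\in\R^k_\geqq\setminus\{0\}$, the weighted sum
scalarization $\ws(\mathrm{MOLP},w)$ minimizes $w^\top Cx$ over $X$. Scaling
$w$ by a positive number does not change the optimal solutions, so it makes no
difference whether weights are normalized to have sum one.

\begin{definition}
An image $y\in Y$ is \emph{nondominated} if no $y'\in Y$ satisfies $y'\le y$.
Its preimages in $X$ are then called \emph{efficient}. The nondominated images
that are extreme points of $Y$ are the \emph{extreme nondominated images}, and
they form the set $Y_\en$. A set $S\subseteq X$ is a \emph{solution set} if
$Y_\en\subseteq CS$. A solution set of least cardinality is \emph{minimal}.
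\end{definition}

\subsection{Upper images}

We call the extreme points of a polyhedron its \emph{vertices} and use the
following facts \cite[Section~2.8, Theorems~2.3 and~2.6]{BT}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} A linear image of a polyhedron is a polyhedron.
\item\label{P2} A point of a polyhedron is a vertex if and only if it is the
unique minimizer of some linear function on the polyhedron.
\item\label{P3} A nonempty polyhedron has a vertex if and only if it contains
no line.
\end{enumerate}
The \emph{upper image} of a MOLP is $P\coloneqq Y+\R^k_\geqq$. It is a
polyhedron by~\ref{P1}. The next lemma is folklore
(see~\cite[Lemma~2.1]{Bachtler}), and we include its proof for completeness.

\begin{lemma}\label{lem:upper}
The set $Y_\en$ is the set of vertices of $P$.
\end{lemma}
\begin{proof}
Let $y$ be a vertex of $P$. Some $y'\in Y$ satisfies $y'\leqq y$. For any such
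$y'$, the point $y$ is the midpoint of $y'\in P$ and $2y-y'\in P$, so $y'=y$.
Hence $y$ lies in $Y$ and is nondominated. It is extreme in $Y$ because
$Y\subseteq P$.

Conversely, let $y\in Y_\en$ be the midpoint of $p,q\in P$. Choose
$p',q'\in Y$ with $p'\leqq p$ and $q'\leqq q$. Their midpoint lies in $Y$, so
nondominance forces $p'=p$ and $q'=q$. As $y$ is extreme in $Y$, we get $p=q$.
\end{proof}

\section{Parametric biobjective linear programs}\label{sec:main}

Let $X\coloneqq\{x\in\R^n: Ax=b,\ x\geqq0\}$, and let $F\in\R^{3\times n}$
have the rows $c_1,c_2,d_1$. The triobjective program is
\begin{equation}
\min_{x\in X}\ Fx=(c_1x,\ c_2x,\ d_1x)^\top. \tag{TOLP}
\end{equation}
Fix a nonzero vector $a\in\R^2_\geqq$. For $\lambda\ge0$, define the matrix
\[
M_\lambda\coloneqq\begin{pmatrix}1&0&\lambda a_1\\0&1&\lambda a_2\end{pmatrix}
\]
and the biobjective program
\begin{equation}
\min_{x\in X}\ M_\lambda Fx=
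\begin{pmatrix}c_1x+\lambda a_1d_1x\\ c_2x+\lambda a_2d_1x\end{pmatrix}.
\tag{$\pblp(\lambda)$}
\end{equation}
The family of these programs is the parametric biobjective linear program
$\pblp$. The two problems of~\cite{YNR} are
\begin{itemize}
\item Case I (one parametric objective): $a=(1,0)^\top$;
\item Case II (the same parametric term in both objectives): $a=(1,1)^\top$.
\end{itemize}

\begin{definition}
A set $S\subseteq X$ is a \emph{solution set} of $\pblp$ if it is a solution
set of $\pblp(\lambda)$ for every $\lambda\ge0$. It is \emph{minimal} if it
has least cardinality among these sets.
\end{definition}

\subsection{Cases I and II: Weighted sums}

Call a weight $w\in\R^2_\geqq$ or $w\in\R^3_\geqq$ \emph{admissible} if
$a_1w_1+a_2w_2>0$.

\begin{theorem}\label{thm:ws}
The map $(w,\lambda)\mapsto w^*\coloneqq M_\lambda^\top w$ is a bijection from
the pairs of an admissible $w\in\R^2_\geqq$ and a parameter $\lambda\ge0$ onto
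the admissible $w^*\in\R^3_\geqq$. The problems $\ws(\tolp,w^*)$ and
$\ws(\pblp(\lambda),w)$ have the same optimal solutions.
\end{theorem}
\begin{proof}
We have $w^*=(w_1,\ w_2,\ \lambda\,a^\top w)^\top$, so the inverse is given by
$w=(w_1^*,w_2^*)^\top$ and $\lambda=w_3^*/a^\top w$. Since
$w^{*\top}F=w^\top M_\lambda F$, both problems minimize the same function
over $X$.
\end{proof}

In particular, a feasible solution is optimal for $\ws(\tolp,w^*)$ with some
admissible $w^*$ if and only if it is optimal for $\ws(\pblp(\lambda),w)$ with
some $\lambda\ge0$ and some admissible $w$. In Case~I, admissibility means
$w_1^*>0$ and $w_1>0$, which gives \cite[Theorem~12]{YNR}. In Case~II, every
normalized $w$ is admissible, and a normalized $w^*$ is admissible exactly
when $w_3^*\ne1$. This gives \cite[Theorem~17]{YNR}.

\subsection{Cases I and II: Solution sets}

From now on, $P$ is the upper image of $\tolp$ and $P_\lambda$ is that of
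$\pblp(\lambda)$. The matrix $M_\lambda$ is non-negative and has $e_1,e_2$
among its columns. Hence $M_\lambda\R^3_\geqq=\R^2_\geqq$, and
\begin{equation}\label{eq:proj}
P_\lambda=M_\lambda P .
\end{equation}
By Lemma~\ref{lem:upper}, a set $S\subseteq X$ is a solution set of $\tolp$
exactly when $FS$ contains the vertices of $P$. It is a solution set of
$\pblp(\lambda)$ exactly when $M_\lambda FS$ contains the vertices of
$P_\lambda$.

\begin{theorem}\label{thm:sol}
Suppose that $\tolp$ has at least one extreme nondominated image. Then $\tolp$
and $\pblp$ have the same solution sets, and hence the same minimal solution
sets.
\end{theorem}
\begin{proof}
\emph{Lifting a vertex.} Let $S$ be a solution set of $\tolp$, let
$\lambda\ge0$, and let $z$ be a vertex of $P_\lambda$. The polyhedron
$Q\coloneqq\{p\in P: M_\lambda p=z\}$ is nonempty by~\eqref{eq:proj}. As $P$
has a vertex, neither $P$ nor $Q$ contains a line, so $Q$ has a vertex $y$
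by~\ref{P3}. If $y$ is the midpoint of $p,q\in P$, then $z$ is the midpoint of
$M_\lambda p,M_\lambda q\in P_\lambda$. This gives $p,q\in Q$ and therefore
$p=q$. So $y$ is a vertex of $P$. Thus $y\in FS$ and $z\in M_\lambda FS$.

\emph{Projecting a vertex.} Let $S$ be a solution set of $\pblp$, and let $y$
be a vertex of $P$. By~\ref{P2}, $y$ is the unique minimizer on $P$ of some
function $p\mapsto w^{*\top}p$. Comparing $y$ with $y+e_i\in P$ shows that
$w^*>0$. By Theorem~\ref{thm:ws}, we can write $w^*=M_\lambda^\top w$ with
$\lambda\ge0$, so
\begin{equation}\label{eq:strict}
w^\top M_\lambda p>w^\top M_\lambda y\qquad\text{for all }p\in P\setminus\{y\}.
\end{equation}
By~\eqref{eq:proj} and~\ref{P2}, $M_\lambda y$ is a vertex of $P_\lambda$.
Hence $M_\lambda Fx=M_\lambda y$ for some $x\in S$, and \eqref{eq:strict}
forces $Fx=y$.
\end{proof}

Both ingredients are standard. The first paragraph is the usual lifting of
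faces through a projection, as in~\cite{Ziegler} for polytopes. The positivity
of $w^*$ is obtained as in \cite[Lemma~3.14]{Bachtler}.

\subsection{An example and further remarks}

Theorem~\ref{thm:sol} allows $X$ and the individual objectives to be
unbounded. Its one hypothesis is not stated in \cite[Proposition~22]{YNR}. It
is used there, however, since the proof decomposes the weight set into the
cells of the extreme nondominated images. Without it, the statement is false.

\begin{example}
Let $n=1$, $A=0$, $b=0$, $c_1=c_2=0$, and $d_1=-1$. Every image of $\tolp$ is
dominated, so the empty set is its minimal solution set. The image set of
$\pblp(0)$ is $\{0\}$, so the empty set is not a solution set of $\pblp$.
\end{example}

More generally, if $\tolp$ has no extreme nondominated image, its only minimal
solution set is empty. The minimal solution sets then agree only when no
$\pblp(\lambda)$ has an extreme nondominated image either. Apart from this
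vacuous situation, Theorem~\ref{thm:sol} covers every instance in which they
agree.

\begin{remark}
By Isermann's theorem~\cite{Isermann}, a feasible solution of a MOLP is
efficient if and only if it is optimal for a weighted sum with a strictly
positive weight. In Theorem~\ref{thm:ws}, we have $w^*>0$ exactly when $w>0$
and $\lambda>0$. A solution is therefore efficient for $\tolp$ if and only if
it is efficient for $\pblp(\lambda)$ for some $\lambda>0$.
\end{remark}

\section{Algorithms}\label{sec:alg}

We keep the hypothesis of Theorem~\ref{thm:sol}. Following~\cite{YNR}, we call
$\lambda>0$ a \emph{breakpoint} if, for all sufficiently small
$\varepsilon>0$, the programs $\pblp(\lambda-\varepsilon)$ and
$\pblp(\lambda+\varepsilon)$ have no minimal solution set in common. The
breakpoint enumeration algorithm of~\cite{YNR} computes a parameter interval
for each solution by optimizing over its cell in the weight set. In Case~I,
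this leads to a nonlinear program, which is linearized by duality
\cite[Proposition~27]{YNR}. We keep the scheme of that algorithm but obtain
the intervals from the kernel of $M_\lambda$, which is spanned by
\[
r_\lambda\coloneqq(-\lambda a_1,\ -\lambda a_2,\ 1)^\top .
\]
Related intervals, on which a fixed solution stays efficient, are studied in
sensitivity analysis by Sitarz~\cite{Sitarz}.

Let $x\in X$ be such that $y\coloneqq Fx$ is a vertex of $P$. The feasible
directions of $X$ at $x$ form the cone
$D\coloneqq\{h\in\R^n: Ah=0,\ h_i\ge0\text{ whenever }x_i=0\}$. Consider the
linear programs
\begin{align}
\lambda_\ell&\coloneqq\max\{\lambda\ge0: h\in D,\ Fh\leqq r_\lambda\},
\label{eq:lower}\\
\lambda_u&\coloneqq\min\{\lambda\ge0: h\in D,\ Fh\leqq -r_\lambda\}
\label{eq:upper}
\end{align}
in the variables $(h,\lambda)$, where $\lambda_u\coloneqq\infty$ if
\eqref{eq:upper} is infeasible.

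\begin{proposition}\label{prop:interval}
We have $0\le\lambda_\ell<\lambda_u\le\infty$, and the following hold for
$\lambda\ge0$.
\begin{enumerate}[label=\roman*.,ref=\roman*]
\item\label{it:in} If $\lambda_\ell<\lambda<\lambda_u$, then $M_\lambda y$ is
a vertex of $P_\lambda$, and $y$ is its only preimage in $P$.
\item\label{it:out} If $\lambda<\lambda_\ell$ or $\lambda>\lambda_u$, then
$M_\lambda y$ is not a vertex of $P_\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $K$ be the set of all $v$ with $y+tv\in P$ for some $t>0$. For $x'\in X$,
the inequality $Fx'\leqq y+tv$ means $F(x'-x)/t\leqq v$. So $v\in K$ if and
only if $Fh\leqq v$ for some $h\in D$. The constraints of \eqref{eq:lower} and
\eqref{eq:upper} thus say that $r_\lambda\in K$ and $-r_\lambda\in K$,
respectively. Also note that $M_\lambda r_\mu=(\lambda-\mu)a$.

Let $(w,\lambda^*)$ be the pair found in~\eqref{eq:strict}. Then $w>0$, and
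$w^\top M_{\lambda^*}v>0$ for all $v\in K\setminus\{0\}$. Hence
$r_\lambda\in K$ implies $\lambda<\lambda^*$, and $-r_\lambda\in K$ implies
$\lambda>\lambda^*$. Program~\eqref{eq:lower} has the feasible point $(0,0)$,
and a feasible bounded linear program attains its optimum. It follows that
$0\le\lambda_\ell<\lambda^*<\lambda_u$.

In case~\ref{it:in}, neither $r_\lambda$ nor $-r_\lambda$ lies in $K$, so $y$
is the only preimage of $M_\lambda y$ in $P$. If $M_\lambda y$ is the midpoint
of $M_\lambda p$ and $M_\lambda q$ with $p,q\in P$, then $(p+q)/2$ is such a
preimage, and $p=q=y$. So $M_\lambda y$ is a vertex.

In case~\ref{it:out}, take $v=r_{\lambda_\ell}$ or $v=-r_{\lambda_u}$,
respectively. Then $v\in K$ and $M_\lambda v\le0$. Thus $M_\lambda y$ is
dominated, and it is not a vertex by Lemma~\ref{lem:upper}.
\end{proof}

\begin{corollary}
Let $S$ be a minimal solution set of $\tolp$. Solve \eqref{eq:lower} and
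\eqref{eq:upper} for each $x\in S$, and let $\mathcal B$ be the set of
positive finite optimal values. Then $\mathcal B$ is the set of breakpoints.
In particular, there are at most $2|S|$ breakpoints.
\end{corollary}
\begin{proof}
The matrix $F$ maps $S$ bijectively onto the finitely many vertices of $P$.
For $\lambda>0$ outside $\mathcal B$, let $V(\lambda)$ be the set of vertices
whose interval $(\lambda_\ell,\lambda_u)$ contains $\lambda$. Every vertex of
$P_\lambda$ lifts to a vertex of $P$, as in the proof of
Theorem~\ref{thm:sol}. By Proposition~\ref{prop:interval}, the vertices of
$P_\lambda$ are therefore the points $M_\lambda y$ with $y\in V(\lambda)$, and
each has only one preimage in $P$. So the minimal solution sets of
$\pblp(\lambda)$ are the subsets of $X$ that $F$ maps bijectively onto
$V(\lambda)$. Two such parameter values thus share a minimal solution set if
and only if they give the same set $V(\lambda)$. The intervals are nonempty,
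so $V(\lambda)$ changes precisely at the points of $\mathcal B$.
\end{proof}

\section{Conclusion}

The correspondence of Yuden, Nemesch, and Ruzika rests on two properties of
the matrices $M_\lambda$: each maps the non-negative orthant onto the
non-negative orthant, and every positive weight has the form
$M_\lambda^\top w$. The first lets vertices be lifted, and the second lets
every vertex be seen in some projection. If the two objectives have unrelated
parametric terms, the associated program has four objectives and the weights
become $(w,\lambda w)$. These fill only a three-dimensional subset of $\R^4$,
so the second property is lost and our proof does not extend to that setting.

\begin{thebibliography}{99}
\bibitem{Bachtler} O.~Bachtler. Folklore in multi-objective optimisation.
arXiv:2601.15499, 2026.

\bibitem{Benson} H.~P. Benson. An outer approximation algorithm for generating
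all efficient extreme points in the outcome set of a multiple objective linear
programming problem. \emph{Journal of Global Optimization}, 13:1--24, 1998.

\bibitem{BT} D.~Bertsimas and J.~N. Tsitsiklis. \emph{Introduction to Linear
Optimization}. Athena Scientific, 1997.

\bibitem{DEF} S.~Dempe, G.~Eichfelder, and J.~Fliege. On the effects of
combining objectives in multi-objective optimization. \emph{Mathematical
Methods of Operations Research}, 82:1--18, 2015.

\bibitem{GS} S.~Gass and T.~Saaty. The computational algorithm for the
parametric objective function. \emph{Naval Research Logistics Quarterly},
2:39--45, 1955.

\bibitem{HDPR} P.~Halffmann, T.~Dietz, A.~Przybylski, and S.~Ruzika. An inner
approximation method to compute the weight set decomposition of a triobjective
mixed-integer problem. \emph{Journal of Global Optimization}, 77:715--742,
2020.

\bibitem{Isermann} H.~Isermann. Proper efficiency and the linear vector
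maximum problem. \emph{Operations Research}, 22:189--191, 1974.

\bibitem{Survey} L.~Nemesch, S.~Ruzika, C.~Thielen, and A.~Wittmann. A survey
of exact and approximation algorithms for linear-parametric optimization
problems. arXiv:2501.11544, 2025.

\bibitem{PGE} A.~Przybylski, X.~Gandibleux, and M.~Ehrgott. A recursive
algorithm for finding all nondominated extreme points in the outcome set of a
multiobjective integer programme. \emph{INFORMS Journal on Computing},
22:371--386, 2010.

\bibitem{Sitarz} S.~Sitarz. Postoptimal analysis in multicriteria linear
programming. \emph{European Journal of Operational Research}, 191:7--18, 2008.

\bibitem{YNR} K.~Yuden, L.~Nemesch, and S.~Ruzika. Parametric biobjective
linear programming. arXiv preprint, February 2026.

\bibitem{Ziegler} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\end{document}
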